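# A sharp safeguard threshold for the stability of a self-adaptive multi-inertial method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a small inertial term can change the iterates of the self-adaptive multi-inertial method of Kesornprom et al., whose stepsize has a safeguard $d_k$ in its denominator. Let $\mu\in(0,2)$ be a constant relaxation parameter, let $L$ bound the norm of the linear operator, and let $R$ bound the initial distance to a solution. For general split variational inclusions, no bounded safeguard gives stability uniformly over problems: arbitrarily small inertia can separate two runs by almost $2R$. For split feasibility problems with a constant safeguard $d$, the worst-case amplification is $\exp(\Theta(L^4R^2/d))$ as $L^4R^2/d\to\infty$. For split feasibility problems with no constraint in the domain, and nonincreasing safeguards of at most polynomial decay, we find the exact threshold. If $\liminf_k d_k^2\sum_{j\le k}d_j^{-1}>\mu L^4R^2/64$, the iterates are Lipschitz in inertial coefficients of small total size, uniformly in time and in the problem. Under the reverse strict inequality, one arbitrarily small coefficient can move the limit by a fixed fraction of $R$, already in $\mathbb R^3$. For $d_k=d/k$ the critical value is $d=\mu L^4R^2/32$.

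**Keywords:** Split variational inclusion problem, split feasibility problem, multi-inertial extrapolation, self-adaptive stepsize, stability, lower bound.

**2020 MSC:** 47H05, 47J25, 65K10, 90C25.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $F:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $G_1,G_2$ be maximal monotone operators on $\mathcal H_1,\mathcal H_2$. The split variational inclusion problem (SVIP) asks for $u^*$ with $0\in G_1u^*$ and $0\in G_2Fu^*$. When $G_1,G_2$ are the normal cones $N_{\mathcal C},N_{\mathcal Q}$ of closed convex sets, it is the split feasibility problem (SFP): find $u^*\in\mathcal C$ with $Fu^*\in\mathcal Q$.

Write $J^G_\alpha=(I+\alpha G)^{-1}$. Byrne et al. [5] solved the SVIP by
$$u_{k+1}=J^{G_1}_\alpha\big(u_k-\lambda F^*(I-J^{G_2}_\alpha)Fu_k\big),\qquad 0<\lambda<2/\|F\|^2 .$$
For the SFP, López et al. [10] avoided $\|F\|$ by a stepsize of Polyak type [12]. Dong et al. [7] studied extrapolation along several past differences.

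In 2026, Kesornprom et al. [9] combined these ideas in the method recalled below as Algorithm 3.1. At a point with residual $r$, its stepsize is $\mu\|r\|^2/(\|F^*r\|^2+d_k)$. We call $d_k$ the *safeguard*. For summable inertial coefficients $\theta_{s,k}$ and $d_k\to0$, Theorem 3.2 of [9] gives weak convergence and the estimate
$$\|u_{k+1}-u^*\|\le R\prod_{j\le k}\Big(1+2\sum_s\theta_{s,j}\Big),\tag{1.1}$$
where $R$ bounds the distance from the initial points to $u^*$.

With prescribed stepsizes in $(0,2/\|F\|^2)$, more is true. Every step is nonexpansive, so two runs whose coefficients $\theta,\tilde\theta$ have total size at most $S$ satisfy
$$\sup_k\|u_k-\tilde u_k\|\le KR\sum_{s,k}|\theta_{s,k}-\tilde\theta_{s,k}|,\qquad K=2e^{4S}.\tag{1.2}$$
Can (1.1) be improved to an estimate of the form (1.2) for the self-adaptive stepsize? Table 1 of [9] gives a reason for doubt. There, a third inertial term whose active coefficients sum to less than $10^{-4}$ changes the reported PSNR by 1.7 dB.

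Convergence under summable perturbations is well understood [6, 11], but it says nothing about the distance between runs. Hardt et al. [8] bounded that distance for gradient methods with short steps. Bassily et al. [3] showed that it can be large for nonsmooth losses, and Attia and Koren [2] proved exponential instability of Nesterov's method. These three works concern prescribed stepsizes. Self-regulated oscillation of adaptive gradient steps is analysed in [13], and chaotic behaviour of such steps is studied in [14]. Arora et al. [1] showed that oscillation can cause a drift along a manifold of minimizers. Our main example uses these last mechanisms in a convex polyhedral problem. I know of no earlier stability threshold for the safeguard.

In this paper we prove the following for constant $\mu$.

- For general SVIPs, no bounded safeguard yields (1.2) with $K$ uniform over problems (Theorem 3.3).
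- For SFPs with $d_k\ge d$, (1.2) holds with $K$ exponential in $L^4R^2/d$, and this order is optimal (Theorem 3.4 and Corollary 4.2).
- For SFPs with $\mathcal C=\mathcal H_1$ and nonincreasing safeguards of at most polynomial decay, there is an exact threshold (Theorems 3.5, 3.6 and 4.1). Below it, even the limit is unstable.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. In this section $\mu\in(0,2)$, $d>0$, $\|F\|\le1$, and $\mathcal Q\subset\mathcal H_2$ is nonempty, closed and convex. We use the following notation.

- The **residual** is $r(x)=(I-P_{\mathcal Q})Fx$. We put $\psi=\|r\|$, $f=\psi^2/2$ and $g=F^*r$.
- The **self-adaptive step** is $T_dx=x-\tau_d(x)g(x)$, where $\tau_d=\mu\psi^2/(\|g\|^2+d)$.

**Lemma 2.1** ([4]). *Resolvents of maximal monotone operators and the map $I-P_{\mathcal Q}$ are firmly nonexpansive, and $\langle y-P_{\mathcal Q}y,q-P_{\mathcal Q}y\rangle\le0$ for $q\in\mathcal Q$. The function $f$ is convex, and its gradient $g$ is firmly nonexpansive.*

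In particular, $\psi$ and $g$ are 1-Lipschitz and $\|g\|\le\psi$. If $Fu^*\in\mathcal Q$, then $2f(x)\le\langle g(x),x-u^*\rangle$. Since $\tau_d\|g\|^2\le\mu\psi^2$, it follows that
$$\|T_dx-u^*\|^2\le\|x-u^*\|^2-(2-\mu)\tau_d\psi^2,\qquad \|T_dx-x\|^2\le\mu\tau_d\psi^2 .\tag{2.1}$$

**Lemma 2.2.** *Let $0<\eta<2$, $0\le\tau\le2-\eta$, $x^+=x-\tau g(x)$ and $V=f+\frac2\eta\|g\|^2$. Then*
$$\psi(x^+)\le\psi(x),\qquad\|g(x^+)\|\le\|g(x)\|,\qquad V(x^+)\le V(x)-\tau\|g(x)\|^2 .$$

*Proof.* The first inequality is the usual descent lemma. For the others let $\tau>0$, $g=g(x)$, $g^+=g(x^+)$ and $p=\langle g-g^+,g\rangle$. Firm nonexpansiveness gives $\|g-g^+\|^2\le\tau p$. Hence
$$\|g\|^2-\|g^+\|^2=2p-\|g-g^+\|^2\ge\eta p\ge0 .$$
Convexity gives $f(x)-f(x^+)\ge\tau\langle g^+,g\rangle\ge\tau\|g\|^2-2p$. Combining the two estimates finishes the proof. □

The next lemma locates the region where the self-adaptive step is nonexpansive.

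**Lemma 2.3.** *Let $x,x'\in\mathcal H_1$ and $\ell=\frac\mu d\max\{\psi(x)^2,\psi(x')^2\}$.*

(i) $\|T_dx-T_dx'\|\le(3+4\ell)\|x-x'\|$.

(ii) *For each $\eta\in(0,2)$ there is $c_\eta>0$, depending only on $\mu,\eta$, such that $\|T_dx-T_dx'\|\le\|x-x'\|$ whenever $\ell\le2-\eta$ and $\|g(x)\|^2,\|g(x')\|^2\le c_\eta d$.*

*Proof.* For $r\in\mathcal H_2$ put $W=\|F^*r\|^2+d$, $\lambda=\mu\|r\|^2/W$, $q=\|F^*r\|^2/W$ and $\Phi(r)=\lambda r$. The derivative of $\Phi$ in a direction $h$ is
$$\dot\Phi=\lambda h+\dot\lambda r,\qquad\dot\lambda=\tfrac2W\big(\mu\langle r,h\rangle-\lambda\langle F^*r,F^*h\rangle\big).$$
The Cauchy–Schwarz inequality and completion of a square give
$$\|F^*\dot\Phi\|\le\big(\lambda(1+2q)+2\sqrt{\mu\lambda q}\big)\|h\|,\qquad 2\langle h,\dot\Phi\rangle\ge\lambda(2-\lambda q/\mu)\|h\|^2 .\tag{2.2}$$

Take $h=r(x)-r(x')$, so $\|h\|\le\|x-x'\|$, and put $\Delta=\Phi(r(x))-\Phi(r(x'))$. Then $T_dx-T_dx'=x-x'-F^*\Delta$. On the segment between the two residuals we have $\lambda\le\ell$ and $q\le1$. Integrating (2.2) gives $\|F^*\Delta\|\le(\mu+4\ell)\|h\|$, which proves (i).

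In (ii) we also have $q\le c_\eta$ on the segment. If $c_\eta$ is small, (2.2) yields $\|F^*\dot\Phi\|^2\le2\langle h,\dot\Phi\rangle$. By Jensen's inequality, $\|F^*\Delta\|^2\le2\langle h,\Delta\rangle$. Lemma 2.1 gives $\langle P_{\mathcal Q}Fx-P_{\mathcal Q}Fx',\Delta\rangle\ge0$, so $\langle h,\Delta\rangle\le\langle x-x',F^*\Delta\rangle$. Expanding $\|x-x'-F^*\Delta\|^2$ proves (ii). □

## 3. Main results

We assume the following conditions throughout.

**(C1)** $\mu\in(0,2)$ is constant, and $\{d_k\}$ is positive and bounded.

**(C2)** $\|F\|\le L$, and some solution $u^*$ lies within distance $R$ of all initial points.

**(C3)** $\theta_{s,k}\ge0$ and $|\theta|:=\sum_{s,k}|\theta_{s,k}|\le S$.

Where stated, we also assume:

**(C4)** $d_k$ is nonincreasing, and $k^Pd_k$ is nondecreasing for some $P\ge0$.

**Algorithm 3.1** ([9]). Choose $b\in\mathbb N$, numbers $\alpha_k>0$ and points $u_{1-b},\dots,u_1\in\mathcal H_1$. With $r_k=(I-J^{G_2}_{\alpha_k})F$, define
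$$\begin{cases}z_k=u_k+\sum_{s=1}^b\theta_{s,k}(u_{k-s+1}-u_{k-s}),\\ w_k=J^{G_1}_{\alpha_k}\big(z_k-\lambda_kF^*r_k(z_k)\big),\\ u_{k+1}=w_k-\beta_kF^*r_k(w_k),\end{cases}$$
where
$$\lambda_k=\frac{\mu\|r_k(z_k)\|^2}{\|F^*r_k(z_k)\|^2+d_k},\qquad\beta_k=\frac{\mu\|r_k(w_k)\|^2}{\|F^*r_k(w_k)\|^2+d_k}.$$

We compare two runs $\{u_k\}$ and $\{\tilde u_k\}$ that differ only in their coefficients $\theta$ and $\tilde\theta$. Put
$$\vartheta_k=\sum_s\theta_{s,k},\qquad\Lambda_k=d_k^2\sum_{j=1}^k\frac1{d_j}.$$
Under (C4) we have $(j/k)^P\le d_k/d_j\le1$ for $j\le k$, and therefore
$$\frac{kd_k}{P+1}\le\Lambda_k\le kd_k .\tag{3.1}$$

Divide the points of $\mathcal H_1$ by $R$ and those of $\mathcal H_2$ by $LR$. The algorithm keeps its form, with $F/L$ in place of $F$ and $d_k/(L^4R^2)$ in place of $d_k$. **All proofs are therefore written for $L=R=1$.**

**Lemma 3.2.** *Let $G_2=N_{\mathcal Q}$ and $L=R=1$.*

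(i) *All of $u_k,z_k,w_k$ lie within $e^{2S}$ of $u^*$, and for some $C=C(\mu,S)$,*
$$\sum_k\big(\|z_k-u_k\|+\lambda_k\psi(z_k)^2+\beta_k\psi(w_k)^2\big)\le C .$$

(ii) *If $K_k\ge1$ and $\|u_{k+1}-\tilde u_{k+1}\|\le K_k\|z_k-\tilde z_k\|$ for all $k$, then*
$$\sup_k\|u_k-\tilde u_k\|\le2e^{4S}|\theta-\tilde\theta|\prod_kK_k .$$

*Proof.* By (2.1) and nonexpansiveness of the resolvent, the quantity $\max_{0\le s\le b}\|u_{k-s}-u^*\|$ grows by a factor at most $1+2\vartheta_k$ in iteration $k$. This is the argument for (1.1), and it gives the first claim. Hence $\|z_k-u_k\|\le2e^{2S}\vartheta_k$. Summing (2.1), with $\|z_k-u^*\|^2\le\|u_k-u^*\|^2+2e^{2S}\|z_k-u_k\|$, proves the rest of (i).

For (ii), put $M_k=\max_{0\le s\le b}\|u_{k-s}-\tilde u_{k-s}\|$. Then $M_1=0$ and
$$M_{k+1}\le K_k\Big((1+2\vartheta_k)M_k+2e^{2S}\sum_s|\theta_{s,k}-\tilde\theta_{s,k}|\Big).$$
Iterating this inequality gives (ii). □

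We first show that no safeguard helps in the full generality of the SVIP.

**Theorem 3.3.** *Let $\alpha_k=1$ and $0<\varepsilon<1$. There is an SVIP in $\mathbb R^3$ satisfying (C2), with $G_1=0$ and $G_2$ linear, such that the run with $\theta=0$ and the run whose only nonzero coefficient is $\tilde\theta_{1,1}=\varepsilon$ satisfy $\sup_k\|u_k-\tilde u_k\|\ge(2-\varepsilon)R$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For small $\kappa>0$ let
$$F(v,t)=(v,2\kappa t),\qquad G_2(v,t)=(i\kappa v,t).$$
The only solution is $0$. With $\omega=i\kappa/(1+i\kappa)$, a gradient step with safeguard $d$ is
$$v^+=(1-\tau\omega)v,\qquad t^+=(1-2\tau\kappa^2)t,\qquad\tau=\mu\frac{|\omega v|^2+\kappa^2t^2}{|\omega v|^2+4\kappa^4t^2+d}.$$

Put $\varrho=1-\varepsilon/4$. Take $u_1=(\varrho,0)$, and let all earlier initial points equal $(\varrho,-\sqrt{1-\varrho^2})$. The runs then start from $z_1=(\varrho,0)$ and $\tilde z_1=(\varrho,t_0)$, where $t_0=\varepsilon\sqrt{1-\varrho^2}$, and have no further inertia. Put $\chi=t_0^2/\varrho^2$.

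Let $\tau_j,\tilde\tau_j$ be the successive stepsizes, and follow the runs until $\kappa\sum\tau_j$ first exceeds $2\pi/\chi$. We let $\kappa\to0$ with $\varepsilon$ fixed. Note that $\tau_j\le\mu$ and that, for bounded $\tau$,
$$|1-\tau\omega|=1+O(\tau\kappa^2),\qquad\arg(1-\tau\omega)=-\tau\kappa(1+O(\kappa)).$$
As long as the earlier steps satisfy $\tilde\tau_j\le(2+\chi)\tau_j$, the ratios $|v|/\varrho$, $|\tilde v|/\varrho$ and $\tilde t/t_0$ are all $1+O(\kappa)$. The stepsize formula then gives $\tilde\tau_j/\tau_j=1+\chi+O(\kappa)$, uniformly in the safeguard. By induction this holds up to the stopping time. That time is finite, because $\tau_j$ is bounded below while $|v|\ge\varrho/2$.

The difference between the arguments of $v$ and $\tilde v$ thus grows from $0$ to $2\pi+O(\kappa)$ in increments of size $O(\kappa)$. At some iteration it equals $\pi+O(\kappa)$, and there $\|u_k-\tilde u_k\|\ge2\varrho-O(\kappa)\ge2-\varepsilon$. □

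By (1.1), both runs stay within $(1+2\varepsilon)R$ of $u^*$, so this separation is asymptotically the largest possible. The picture changes when $G_2$ is a normal cone.

**Theorem 3.4.** *Let $G_2=N_{\mathcal Q}$, let $G_1$ be any maximal monotone operator, and suppose $d_k\ge d>0$. Then, for some $C=C(\mu,S)$,*
$$\sup_k\|u_k-\tilde u_k\|\le2e^{4S}\exp\big(CL^4R^2/d\big)\,R\,|\theta-\tilde\theta| .$$

*Proof.* Consider corresponding gradient steps of the two runs in iteration $k$, and define $\ell$ as in Lemma 2.3. Put $c_0=\min\{1,\mu c_1\}$. If $\ell\le c_0$, then Lemma 2.3(ii) applies with $\eta=1$, because $\|g\|\le\psi$. The distance between the runs does not increase.

If $\ell>c_0$, the distance grows by a factor at most $3+4\ell\le e^{C\ell}$. The point attaining the maximum in $\ell$ has stepsize $\tau\ge\mu\ell/(\ell+\mu)\ge\mu c_0/(c_0+\mu)$. At that point, therefore, $\ell\le C\tau\psi^2/d_k$.

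Resolvents do not increase distances. By Lemma 3.2(i), applied to both runs, we can choose the factors $K_k$ so that
$$\prod_{k\le n}K_k\le\exp\Big(C\big/\min_{k\le n}d_k\Big)\qquad\text{for all }n.\tag{3.2}$$
Lemma 3.2(ii) finishes the proof. □

The next two theorems allow $d_k\to0$. Together they identify the critical constant.

**Theorem 3.5.** *Let $G_1=0$ and $G_2=N_{\mathcal Q}$, and assume (C4). Suppose that, for some $\gamma>0$ and $m\in\mathbb N$,*
$$64\Lambda_k\ge(1+\gamma)e^{4S}\mu L^4R^2\qquad\text{for all }k\ge m.$$
*Then, for some $C=C(\mu,b,S,P,\gamma)$,*
$$\sup_k\|u_k-\tilde u_k\|\le e^{Cm}R\,|\theta-\tilde\theta| .$$

*Proof.* The positive constants $c,C$ depend only on $\mu,b,S,P,\gamma$. Fix $\eta\in(0,1)$ with $(1+\gamma)(1-\eta)^7>1+\eta$, and put $N=\lceil3/\eta\rceil$. Let $n_0$ be a sufficiently large constant multiple of $m$. By (3.1), $d_k\ge c/k$ for $k\ge m$.

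Consider either run. Call iteration $k$ *regular* if $\mu\psi(z_k)^2\le(2-\eta)d_k$. By Lemma 2.2, both steps of a regular iteration are at most $2-\eta$, and neither increases $\psi$ or $\|g\|$. Define
$$D_k=\max_{1\le s\le b}\|u_{k-s+1}-u_{k-s}\|,\quad A_k=\max\{4\psi(u_k),D_k\},\quad B_k=\max\{4\|g(u_k)\|,D_k\}.$$
Since $\|z_k-u_k\|\le\vartheta_kD_k$, we always have
$$\psi(z_k)\le(1+S)A_k,\qquad\|g(z_k)\|\le(1+S)B_k,\qquad|V(z_k)-V(u_k)|\le C\vartheta_kB_k^2 .\tag{3.3}$$
For regular $k$ we have $\|u_{k+1}-u_k\|\le\|z_k-u_k\|+4\|g(z_k)\|$, and hence
$$A_{k+1}\le(1+5\vartheta_k)A_k,\qquad B_{k+1}\le(1+5\vartheta_k)B_k .\tag{3.4}$$
Finally, put $E_k=\lambda_k\psi(z_k)^2+\|z_k-u_k\|^2+\|u_{k+1}-u_k\|^2$. Lemma 3.2(i) and (2.1) give $\sum_kE_k\le C$.

**Step 1.** *There is $n\in[n_0,Cn_0]$ such that all iterations in $[n,Nn]$ are regular.*

Let $\varepsilon\in(0,1)$. Among the first $\lceil C/\varepsilon\rceil$ blocks $[2^in_0,2^{i+1}n_0)$, one block $[n/2,n)$ has $\sum E_k\le\varepsilon$. It contains an index $k$ with
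$$E_{k-b}+\dots+E_k\le C\varepsilon/n\le C\varepsilon d_k .$$
Since $\lambda_k\psi^2\ge\mu\psi^4/(\psi^2+d_k)$ at $z_k$, we obtain $A_k^2\le C\sqrt\varepsilon\,d_k$.

Let $k\le i\le Nn$, and suppose iterations $k,\dots,i-1$ are regular. By (3.3), (3.4) and (C4),
$$\psi(z_i)^2\le C\sqrt\varepsilon\,(2N)^Pd_i .$$
If $\varepsilon$ is a small enough constant, iteration $i$ is regular too. Induction proves the claim.

**Step 2.** *If $p\ge n_0$, $k\ge2p$, and all iterations in $[p,k)$ are regular, then $B_i^2\le Cd_p/\sqrt p$ for $2p\le i\le k$.*

Some $i_0\in[p+b,3p/2]$ has $E_{i_0-b}+\dots+E_{i_0}\le C/p\le Cd_p$. By regularity, $A_{i_0}^2\le Cd_p$. By (3.4), $B_i^2\le A_i^2\le Cd_p$ for $i_0\le i\le k$. Lemma 2.2 and (3.3) now give
$$\sum_{i_0\le i<2p}\lambda_i\|g(z_i)\|^2\le Cd_p .$$
In this range $\lambda_i\ge c\|g(z_i)\|^2/d_p$ and $\sum\|z_i-u_i\|\le C\sqrt{d_p}$. Therefore
$$\sum_{i_0\le i<2p}\big(\|g(z_i)\|^4+\|z_i-u_i\|^4\big)\le Cd_p^2,\qquad\text{so}\qquad\sum_{i_0+b\le i<2p}B_i^4\le Cd_p^2 .$$
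One term of the last sum is at most $Cd_p^2/p$, and (3.4) carries this bound forward.

**Step 3.** *All iterations $k\ge n$ are regular.*

Suppose $k>Nn$ is the first one that is not. Put $p=\lfloor k/N\rfloor$. Step 2 and (C4) give
$$B_i^2\le Cd_k/\sqrt{n_0}\qquad(2p\le i\le k).\tag{3.5}$$
List the points $z_{2p},w_{2p},\dots,w_{k-1},z_k$ as $x_0,\dots,x_q$. Let $\tau_j,\delta_j,f_j,g_j$ be the corresponding stepsizes, safeguards, values and gradients. Then $x_{j+1}=x_j-\tau_jg_j+e_j$, where $e_j$ is an inertial term or zero.

Since iteration $k$ is not regular,
$$f_q>\frac{(2-\eta)d_k}{2\mu},\tag{3.6}$$
and in particular $d_k\le C$. For large $n_0$, it follows from (3.3) and (3.5) that
$$\|g_j\|^2\le\eta\delta_j,\qquad 2e^{2S}\sum_j\|e_j\|<\eta .$$
Summing Lemma 2.2, and absorbing the errors by (3.3), (3.5) and (3.6), also gives
$$f_i\ge(1-\eta)f_q+\sum_{j=i}^{q-1}\tau_j\|g_j\|^2\qquad(0\le i\le q).\tag{3.7}$$

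The bound on $g_j$ implies $\tau_j\ge2(1-\eta)\mu f_j/\delta_j$ and $\tau_j\|g_j\|^2\le4\eta f_j$. Define
$$X_0=e^{4S}+\eta,\qquad X_{j+1}=X_j-4(1-\eta)\tau_jf_j .$$
Expanding $\|x_{j+1}-u^*\|^2$ and using $2f_j\le\langle g_j,x_j-u^*\rangle$ shows that $X_j>\|x_j-u^*\|^2$ for all $j$. Thus $\|g_j\|^2\ge4f_j^2/X_j$, and
$$\tau_j\|g_j\|^2\ge\frac{f_j}{X_j}(X_j-X_{j+1}).$$

Put $a=(1-\eta)f_q/X_q$. We claim that $f_j\ge aX_j$ for all $j$. This holds for $j=q$. If it holds for all $j>i$, then (3.7) gives
$$f_i\ge aX_{i+1}+\frac{f_i}{X_i}(X_i-X_{i+1}),$$
which rearranges to $f_i\ge aX_i$. The claim follows, and consequently
$$X_j-X_{j+1}\ge8(1-\eta)^2\mu a^2X_jX_{j+1}/\delta_j .$$
Divide by $X_jX_{j+1}$, sum over $j$, and multiply by $X_q^2$:
$$8(1-\eta)^4\mu f_q^2\sum_{j<q}\frac1{\delta_j}\le X_q\Big(1-\frac{X_q}{X_0}\Big)\le\frac{X_0}4 .\tag{3.8}$$

Because $1/d_i$ is nondecreasing, the indices $i<2p$ contribute at most a fraction $2/N$ of $\sum_{i\le k}1/d_i$. By (3.1), the index $k$ contributes at most a fraction $(P+1)/k\le1/N$. Hence
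$$\sum_{j<q}\frac1{\delta_j}=2\sum_{i=2p}^{k-1}\frac1{d_i}\ge2(1-\eta)\frac{\Lambda_k}{d_k^2}.$$
With (3.6) and (3.8), this gives $64(1-\eta)^7\Lambda_k\le\mu e^{4S}(1+\eta)$. This contradicts the hypothesis and the choice of $\eta$.

**Step 4.** By Steps 2 and 3, the estimate (3.5) holds for every $k>Nn$. For large $n_0$, this gives $\|g(w_k)\|^2\le\|g(z_k)\|^2\le c_\eta d_k$. So there is $J$ with $m\le J\le Cm$ such that Lemma 2.3(ii) applies to both steps of the two runs for all $k>J$.

We may therefore take $K_k=1$ for $k>J$. By (3.2), the remaining factors have product at most $e^{C/d_J}\le e^{Cm}$. Lemma 3.2(ii) completes the proof. □

**Theorem 3.6.** *Assume (C4) and let $0<\gamma<1$. There are $c>0$ and $m_0$, depending only on $\mu,P,\gamma$, with the following property. Suppose that, for some $m\ge m_0$,*
$$64\Lambda_m\le(1-\gamma)\mu L^4R^2 .$$
*Then there is an SFP satisfying (C2), with $\mathcal C=\mathbb R^3$ and a polyhedron $\mathcal Q\subset\mathbb R^3$, such that for every $\varepsilon\in[e^{-cm},m^{-3}]$ the run with $\theta=0$ and the run whose only nonzero coefficient is $\tilde\theta_{1,1}=\varepsilon$ converge to solutions at distance at least $cR$ from each other.*

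The example has three coordinates. The first decays slowly and raises the stepsize above $2$. The second stores the inertial perturbation until that moment, and then oscillates across a thin wedge. Each contact with the wedge pushes the third coordinate in the same direction.

*Proof.* We choose small positive constants $\eta,\kappa,\nu$, in this order, and then take $m_0$ large. Implied constants depend only on $\mu$ and $P$.

**Step 1. The problem.** Take $\eta$ so small that $(1+\eta/2)^{-2}\ge1-\gamma$. We may decrease $L$ before normalizing, and so assume that $64\Lambda_m=\mu(1+\eta/2)^{-2}$. Put
$$a=\Big(4\mu\sum_{k\le m}\frac1{d_k}\Big)^{-1/2}.$$
Then $\mu a/(2d_m)=2+\eta$. By (3.1), both $a$ and $d_m$ are of order $1/m$.

Number the gradient steps by $j=1,2,\dots$, and let $\delta_j=d_{\lceil j/2\rceil}$. Define
$$\bar x_1=1-\frac1m,\qquad\bar x_{j+1}=\Big(1-\frac{\mu a^2\bar x_j^2}{a^2\bar x_j^2+\delta_j}\Big)\bar x_j,\qquad x_*=\bar x_{2m+1}.$$
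For $j\le2m$ we have $a^2/\delta_j=O(1/m)$, so
$$\bar x_{j+1}^{-2}-\bar x_j^{-2}=\frac{2\mu a^2}{\delta_j}\big(1+O(1/m)\big).$$
Summing gives $x_*^2=\frac12+O(1/m)$. The last decrement $\bar x_{2m}-x_*$ is of order $1/m$.

Let
$$F(x,y,t)=\big(\sqrt a\,x,\ y,\ m^{-2}x+m^{-1/2}t\big),\qquad\mathcal Q=\big\{(0,y,s):|y|\le\kappa(s-m^{-2}x_*)\big\}.$$
For large $m$ we have $\|F\|=1$ and $\|F^{-1}\|^2=O(m)$. The point $u^*=(0,0,m^{-3/2}x_*)$ is a solution.

Take $u_1=(\bar x_1,0,0)$, and let all earlier initial points equal $(\bar x_1,-\frac1{2m},0)$. Then (C2) holds. The runs start from
$$z_1=(\bar x_1,0,0),\qquad\tilde z_1=\big(\bar x_1,\tfrac\varepsilon{2m},0\big),$$
and have no further inertia. By (2.1), both stay within distance 1 of $u^*$, are Fejér monotone with respect to the solution set, and satisfy $\psi\to0$. Hence both converge to solutions.

**Step 2. The update.** Put $\omega=m^{-2}(x-x_*)+m^{-1/2}t$. The residual is $(\sqrt a\,x,\ \rho\operatorname{sgn}y,\ -\sigma)$, where
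$$(\rho,\sigma)=\begin{cases}(0,0),&|y|\le\kappa\omega,\\ (|y|,-\omega),&\omega\le-\kappa|y|,\\ \frac{|y|-\kappa\omega}{1+\kappa^2}\,(1,\kappa),&\text{otherwise.}\end{cases}$$
In every case $\rho\ge0$ and
$$\frac{|y|-\kappa\omega_+}{1+\kappa^2}\le\rho\le|y|,\qquad\kappa\rho\le\sigma\le\kappa\rho+\omega_- .\tag{3.9}$$
A gradient step is
$$x^+=x-\tau(ax-m^{-2}\sigma),\qquad y^+=y-\tau\rho\operatorname{sgn}y,\qquad t^+=t+\tau m^{-1/2}\sigma,$$
with
$$\tau=\mu\frac{ax^2+\rho^2+\sigma^2}{(ax-m^{-2}\sigma)^2+\rho^2+\sigma^2/m+\delta_j}.\tag{3.10}$$
Thus $t$ never decreases. Since $t\ge0$ and $|x|\le1$, we have $\omega_-\le2m^{-2}$.

**Step 3. The run without inertia.** Here $y=0$ always, so $\sigma=\omega_-$. This vanishes once $t\ge2m^{-3/2}$. Since $\tau\le\mu\|F^{-1}\|^2=O(m)$, each increment of $t$ is $O(m^{-3/2})$. The limit therefore has $t=O(m^{-3/2})$.

**Step 4. Upper bounds for the perturbed run.** For $j\le2m$ and large $m$,
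$$\frac\varepsilon{2m}\le\frac1{2m^4}\le\kappa m^{-2}(\bar x_j-x_*).$$
Hence $\rho=\sigma=0$ in these steps. Step $2m+1$ starts from $(x_*,\frac\varepsilon{2m},0)$, where $\omega=0$.

Consider the next $n=\lfloor\nu m\rfloor$ steps. In them, $(1+\nu)^{-P}d_m\le\delta_j\le d_m$. If $\nu$ is small and $x_*-3an\le x_j\le x_*$, then
$$\delta_j\ge d_m/2,\qquad2+\eta/2\le\mu ax_j^2/\delta_j\le2+2\eta .$$
Put $h=\rho^2/\delta_j$, and take $\kappa\le1/2$ with $\mu(1+2\kappa^2)\le1+\mu/2$. Since $\sigma^2\le2\kappa^2\rho^2+8m^{-4}$, formula (3.10) gives
$$\frac{2+\eta/2}{(1+h)(1+O(1/m))}\le\tau\le\frac{2+3\eta+(1+\mu/2)h}{1+h}.\tag{3.11}$$
For $\eta\le1/3$ this shows $\tau\le3$, so $x_j-3a\le x_{j+1}\le x_j$. By induction, these estimates hold in all $n$ steps.

If $\tau\le2$, then $|y^+|\le|y|$. If $\tau>2$, then (3.11) gives $h<6\eta/(2-\mu)$, while $|y^+|\le\max\{|y|,3\rho\}$. Throughout these steps, therefore,
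$$y^2\le\frac{54\,\eta\,d_m}{2-\mu}.\tag{3.12}$$
Put $Y=\sqrt{\eta d_m/32}$. For small $\eta$ and large $m$, (3.11) and (3.12) imply
$$\tau\ge1.8\ \text{ in all $n$ steps},\qquad\tau\ge2+\eta/4\ \text{ when }|y|\le Y.\tag{3.13}$$

**Step 5. Growth and drift.** Let $M_j=\max_{2m<i\le j}|y_i|$. Since $x$ decreases and $\tau\le3$, (3.9) gives
$$\omega_{j+1}\le\omega_j+\frac{\tau\sigma}m\le(\omega_j)_++\frac{3\kappa|y_j|}m .$$
Hence $(\omega_j)_+\le3\kappa M_j$.

Put $\zeta=\sqrt{2-\mu}/84$, so that $\zeta M_j\le Y/2$ by (3.12). Choose $\kappa$ so small that $(1-3\kappa^2/\zeta)/(1+\kappa^2)\ge1-\eta/20$. Whenever $|y_j|\ge\zeta M_j$, (3.9) then gives $\rho\ge(1-\eta/20)|y_j|$. In that case (3.13) yields
$$|y_{j+1}|\ge\tfrac12|y_j|,\qquad\text{and}\qquad|y_{j+1}|\ge(1+\eta/8)|y_j|\ \text{ if }|y_j|\le Y .$$
By induction, $|y_j|$ equals $M_j$ and grows geometrically until it exceeds $Y$. After that it stays at least $Y/2$ for the rest of the $n$ steps.

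Suppose $c\le\frac\nu4\log(1+\eta/8)$ and $\varepsilon\ge e^{-cm}$. For large $m$, the level $Y$ is exceeded within $n/2$ steps. In each of at least $n/3$ later steps, $t$ increases by at least
$$\tau m^{-1/2}\kappa\rho\ge m^{-1/2}\kappa Y/2 .$$
Since $Y$ is of order $\sqrt{\eta/m}$, the total increase is at least a positive constant independent of $m$. The coordinate $t$ never decreases afterwards. Comparing with Step 3, and decreasing $c$ if necessary, completes the proof. □

## 4. Applications

### 4.1. Split feasibility problem

Fix $\mu,b,L,R$ and the safeguard. For $S>0$, let $K(S)\in[0,\infty]$ be the least constant for which the inequality in (1.2) holds for all SFPs with $\mathcal C=\mathcal H_1$ satisfying (C2), and all coefficients with $|\theta|,|\tilde\theta|\le S$.

**Theorem 4.1.** *Assume (C4) and put $\Lambda=\liminf_k\Lambda_k$.*

(i) *If $64\Lambda>\mu L^4R^2$, then $K(S)<\infty$ for all small $S$. If $\Lambda=\infty$, then $K(S)<\infty$ for all $S$.*

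(ii) *If $64\Lambda<\mu L^4R^2$, then $K(S)=\infty$ for all $S$. Moreover, there is $c>0$ such that, for every $\varepsilon>0$, a single inertial coefficient smaller than $\varepsilon$ moves the limit of some problem in $\mathbb R^3$ by at least $cR$.*

*Proof.* In case (i), Theorem 3.5 applies whenever $64\Lambda>e^{4S}\mu L^4R^2$. In case (ii), Theorem 3.6 applies with a fixed $\gamma$ and arbitrarily large $m$. □

**Corollary 4.2.** *Let $d_k=dk^{-p}$ with $p\ge0$, and put $\Xi=L^4R^2/d$.*

(i) *If $p<1$ and $S$ is fixed, then $\log K(S)=\Theta(\Xi^{1/(1-p)})$ as $\Xi\to\infty$. For $p=0$, the same holds when all SFPs are admitted.*

(ii) *If $p=1$, then $K(S)$ is finite for small $S$ when $d>\mu L^4R^2/32$. It is infinite for all $S$ when $d<\mu L^4R^2/32$.*

(iii) *If $p>1$, then $K(S)=\infty$ for all $S$.*

*Proof.* By (3.1), $dk^{1-p}/(p+1)\le\Lambda_k\le dk^{1-p}$. For (i), apply Theorems 3.5 and 3.6 with $m$ equal, up to rounding, to a large and a small constant multiple of $\Xi^{1/(1-p)}$, respectively. For $p=0$ and general $\mathcal C$, the upper bound is Theorem 3.4. If $p=1$, then $\Lambda_k\to d/2$, and if $p>1$, then $\Lambda_k\to0$. So (ii) and (iii) follow from Theorem 4.1. □

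### 4.2. Image restoration

The deblurring experiment in [9] is an SFP with a box $\mathcal C$, a singleton $\mathcal Q$ and the safeguard $d_k=0.01k/(k+1)\ge0.005$. Its initial points coincide, so the third inertial term acts only for $k\ge4$. The total size of its active coefficients is
$$\sum_{k\ge4}(3k+1)^{-4}<10^{-4}.$$
For motion blur, adding this term changes the reported PSNR from 43.04 to 44.76.

If the problem is consistent, Theorem 3.4 applies and gives a Lipschitz bound. However, Corollary 4.2 shows that a bound valid for all SFPs with safeguards bounded below by $d$ must be exponential in $L^4R^2/d$. The smallness of an added inertial term therefore need not imply a small change in the output. Our example has a different geometry and distinct initial points, and we do not claim that it describes this particular experiment.

## 5. Conclusion

For constant relaxation, the estimate (1.1) cannot be upgraded to uniform stability with respect to inertia for general split variational inclusions. For split feasibility problems with a constant safeguard it can, at an unavoidable exponential cost. When $\mathcal C=\mathcal H_1$ and the safeguard satisfies (C4), the boundary for small inertia is
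$$\liminf_kd_k^2\sum_{j\le k}\frac1{d_j}=\frac{\mu L^4R^2}{64}.$$
Above this boundary, the safeguard eventually forces every stepsize below the classical limit $2/L^2$. Below it, arbitrarily small inertia can select a different solution. We leave open the case of equality, and the upper bound for a general set $\mathcal C$ when $d_k\to0$.
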